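# Oblivious Routing for All-or-Nothing Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study all-or-nothing multicommodity flow when the routes must be fixed before the requests are known. Given an undirected $n$-node graph with integer edge capacities, we choose one unit flow for every pair of nodes. Weighted unit demands are then revealed, and the only decision left is which of them to accept. An accepted demand is sent in full along its fixed flow, and no capacity may be exceeded. A routing that is 2-competitive for congestion can lose a factor of $\Omega(n)$ in this model.

We show that every such graph has a routing, computable in polynomial time, on which admission control alone comes within a factor $\log n\,(\log\log n)^{O(1)}$ of the fractional optimum. This is best possible up to the $(\log\log n)^{O(1)}$ factor. The result extends to demands of any size up to the smallest capacity. For unweighted unit demands that arrive *online*, the same routes give a randomized algorithm that never exceeds a capacity and is $\log^2 n\,(\log\log n)^{O(1)}$-competitive against an oblivious adversary. The main tool is a distribution of low-congestion spanning trees in which a unit-capacity edge only rarely has a large fundamental cut.

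**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory].

**General Terms:** Algorithms, Theory.

**Keywords:** Admission Control, All-or-Nothing Flow, Cut Sparsifiers, Low-Stretch Spanning Trees, Oblivious Routing.

## 1. INTRODUCTION

### 1.1 Background

A network with more requests than bandwidth has to decide whom to serve and how to route them. In the *all-or-nothing multicommodity flow problem* (AN-MCF) of Chekuri, Khanna and Shepherd [10], the two decisions are made together. The input is an undirected graph $G=(V,E,u)$ with $n$ nodes and positive integer capacities, and pairs $s_1t_1,\dots,s_kt_k$ with weights $w_i\ge 0$. Pair $i$ earns $w_i$ if it receives a whole unit of flow, which may be split among several paths.

Räcke [22, 23] showed that for minimizing congestion, the routing decision can be made once and for all. An *oblivious routing* $F$ specifies a unit flow for each pair of nodes. Every undirected graph has one whose congestion is within $O(\log n)$ of optimal for every demand matrix.

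The algorithm of [10] starts from Räcke's routing but does not stay on it. An all-or-nothing demand cannot be scaled down to make room on an edge of capacity 1. The algorithm therefore groups the terminals of the instance into clusters and builds additional flows inside them. We ask whether this dependence on the instance is needed.

*Can the flows be fixed from the graph alone, so that admission control by itself gives a good all-or-nothing solution with no violation of capacities?*

Low congestion does not guarantee this. On a cycle with unit capacities, route each pair along a uniformly random spanning tree and let $F$ be the average. This routing is 2-competitive for congestion. A pair of adjacent nodes puts $1-1/n$ on its own edge and $1/n$ on every other edge. Thus at most two of the $n$ adjacent pairs can be accepted on $F$, although all $n$ have edge-disjoint paths.

### 1.2 All-or-Nothing Flows on Fixed Routes

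Let $f_i(e)$ be the flow that $F$ places on edge $e$ for the pair $s_it_i$. A set $S$ of pairs is *admissible* for $F$ if
$$\sum_{i\in S}f_i(e)\le u(e)\qquad\text{for every }e\in E.$$
A vector $x\in[0,1]^k$ is *feasible* if $x_i$ units can be sent between $s_i$ and $t_i$, for all $i$ at once, on arbitrary routes within the capacities. Let OPT be the maximum of $\sum_i w_ix_i$ over feasible $x$. This is the usual linear relaxation of AN-MCF. We answer the question as follows.

**THEOREM 1.1.** *There is a function $\rho=\log n\,(\log\log n)^{O(1)}$ with the following property. Given an undirected $n$-node graph with integer capacities, one can compute an oblivious routing $F$ in polynomial time. For any unit-demand pairs and any feasible $x$, a randomized polynomial-time algorithm returns a set $S$ that is admissible for $F$ and has $\Pr[i\in S]\ge x_i/\rho$ for every $i$. In particular, it achieves expected weight at least $\mathrm{OPT}/\rho$.*

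For weighted instances a loss of $\Omega(\log n)$ is unavoidable, even against the integer optimum. This follows from the known bound for congestion. Give every edge of the $\sqrt n\times\sqrt n$ grid capacity $n^2$. For any $F$ there is a routable demand matrix for which $F$ puts load $\Omega(n^2\log n)$ on some edge $e$ [7, 20]. Rounding the demands down to integers removes at most $n^2$ of this load. Split them into unit demands and set $w_i=f_i(e)$. The whole set is routable and has weight $\Omega(n^2\log n)$, while an admissible set has weight at most $n^2$. We do not know whether the $(\log\log n)^{O(1)}$ factor can be removed.

Suppose next that pair $i$ has a demand $d_i$, so that $f_i$ and $x_i$ are multiplied by $d_i$ in the capacity constraints. Write $d_{\max}$ for the largest demand and $u_{\min}$ for the smallest capacity.

**THEOREM 1.2.** *Given an undirected $n$-node graph with positive capacities, one can compute in polynomial time an oblivious routing with the following property. For every weighted instance with $d_{\max}\le u_{\min}$, a randomized polynomial-time algorithm finds an admissible set of expected weight $\Omega(\mathrm{OPT}/(\rho\log\log n))$.*

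**Online Admission Control:** Now let the pairs arrive one at a time, in a sequence chosen independently of the algorithm's coins. Each must be accepted or rejected on arrival, and accepted pairs stay forever.

**THEOREM 1.3.** *For unweighted unit demands in an undirected $n$-node graph with integer capacities, there is a randomized online algorithm that accepts $\Omega(\mathrm{OPT}/(\rho\log n))$ pairs in expectation. It uses the fixed routes of Theorem 1.1 and never exceeds a capacity.*

These results rest on a statement about spanning trees, Theorem 3.2. For unit capacities it says the following. For every $B\ge2$ there is a distribution of spanning trees with expected congestion $B^{O(1)}\log n\log\log n$, in which each edge has a fundamental cut larger than $B^{O(1)}$ with probability at most $1/B$. The threshold $B^{O(1)}$ does not depend on $n$.

### 1.3 Related Work

We begin with routes that may depend on the instance. The ratio for AN-MCF in [10] is $O(\log^3 n\log\log n)$, and it was improved to $O(\log^2k)$ in [12]. Bansal, Jambulapati and Saranurak [6] list this as the best known ratio and ask for $\log^{1+o(1)}k$. As a by-product, Theorem 1.1 reaches that ratio when $k\ge n^{\Omega(1)}$, although its routes ignore the instance. Hardness results and integrality gaps appear in [4]. Splitting is essential to any guarantee like ours, since for edge-disjoint paths the relaxation has a gap of $\Omega(\sqrt n)$ [16].

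The closest earlier result is the online algorithm of [10]. It forms its clusters before the requests arrive, and so comes near to using fixed routes. It loses $O(\log^3n\log\log n)$ and exceeds the capacities. An online algorithm without congestion is announced in [10], with the proof deferred. The journal version [11] states its online result with a capacity violation of $2+\epsilon$. Theorem 1.3 supplies the congestion-free statement for unit demands.

When all capacities are $\Omega(\log n)$, Awerbuch, Azar and Plotkin [5] obtain an $O(\log n)$ competitive ratio with adaptive routes. Räcke and Rosén [24] give distributed call control for requests that are small relative to the capacities. Even and Medina [15] allow large all-or-nothing demands at the price of logarithmic congestion.

For congestion, the optimal $O(\log n)$ ratio is attained by mixtures of trees [23], by mixtures of spanning trees [18], and by a single electrical routing [17]. The cycle example above is both a mixture of spanning trees and an electrical routing, so neither form is enough for admissibility.

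We borrow several ideas. The duality between stretch and congestion is from [23, 3]. Sampling followed by top-down deletion is a standard way to resolve contention on paths and trees [9, 14]. We also use the grouping of terminals along a tree from [10], linear-size sparsifiers [8], and heavy and light children [25]. Reducing a graph to a small core with trees attached is the idea behind ultrasparsifiers [26] and $j$-trees [19]. There the core is small in its number of edges or nodes. We need it to be small in total *length*, for arbitrary lengths and at a cost independent of $n$. This is achieved in Lemmas 3.4 and 3.5.

## 2. PRELIMINARIES

### 2.1 Notation and Terminology

We assume that $G$ is connected and, after merging parallel edges, simple. Auxiliary graphs may have loops and parallel edges. Logarithms are to base 2.

A *cut* is a set $\delta(U)$ consisting of the edges with exactly one end in $U$. A pair is *separated* by $U$ if exactly one of its terminals lies in $U$. Every feasible $x$ satisfies
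$$\sum_{i\text{ separated by }U}x_i\le u(\delta(U)).\tag{1}$$

For vectors on the edges we write $y(A)=\sum_{e\in A}y(e)$ and $\ell\cdot y=\sum_e\ell(e)y(e)$. The indicator vector of $A$ is $\chi_A$. We say that $y$ *dominates* $y'$ if $y(\delta(U))\ge y'(\delta(U))$ for all $U$.

Let $T$ be a spanning tree. The *fundamental cut* of $e\in T$ is the cut between the two components of $T-e$. We denote its capacity by $c_T(e)$, and put $c_T(e)=0$ for $e\notin T$. Let $T_i$ be the path of pair $i$ in $T$. By (1), the pairs with $e\in T_i$ have total $x$-value at most $c_T(e)$.

We use the following known results. The first two are constructive in polynomial time.

**THEOREM 2.1 (ABRAHAM AND NEIMAN [1]).** *A connected $n$-node graph with lengths $\ell>0$ and weights $y\ge0$ has a spanning tree $T$ with $\sum_{ab\in E}y(ab)\,\mathrm{dist}_T(a,b)\le\sigma\,(\ell\cdot y)$, where $\sigma=O(\log n\log\log n)$.*

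This weighted form follows from the bound on average stretch by replicating edges, as in [2].

**THEOREM 2.2 (BATSON, SPIELMAN AND SRIVASTAVA [8]).** *There is a constant $\kappa$ such that every multigraph on $\nu$ nodes has edge weights $y\ge0$, at most $\kappa\nu$ of them nonzero, with $|\delta(U)|\le y(\delta(U))\le2|\delta(U)|$ for all $U$.*

**THEOREM 2.3 (NASH-WILLIAMS [21], TUTTE [27]).** *A $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees.*

We also use the Chernoff bound in this form. If $X$ is a sum of independent variables with values in $[0,\eta]$, then
$$\Pr[X\ge t]\le2^{-t/\eta}\qquad\text{for }t\ge6\,\mathbf E X.\tag{2}$$

### 2.2 Two-Edge Cuts in More Detail

Let $H$ be a connected multigraph. Two edges that are not bridges are *in series* if they are equal or together form a cut. Cuts are closed under symmetric difference, so this is an equivalence relation. A cycle meets each cut in an even number of edges. Hence a cycle that contains one edge of a series class contains the whole class.

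A *reduction* $H^*$ is obtained by choosing one representative from each series class and contracting all other edges, including the bridges. The contracted edges form a forest. The cuts of $H^*$ are the cuts of $H$ that consist of representatives, so none has size 1 or 2. Doubling the edges of $H^*$ and applying Theorem 2.3 gives the next lemma.

**LEMMA 2.4.** *For any nonnegative lengths, a minimum spanning tree of $H^*$ has at most $2/3$ of the total length of $H^*$.*

Let $G^\circ$ be obtained from $G$ by doubling each edge of capacity at least 2. A *necklace* is a series class of $G^\circ$ with at least three edges. A cut contains both copies of a doubled edge or neither. Therefore the bridges of $G^\circ$ and the edges of necklaces all have capacity 1.

Fix a root node. A necklace $N$ with $r$ edges lies on a cycle, and any two of its edges form a cut. Deleting it thus leaves $r$ components in cyclic order, called *beads*. Number them $V_0,\dots,V_{r-1}$, with the root in $V_0$. Let $e_j\in N$ join $V_{j-1}$ to $V_j$, where $V_r=V_0$. Put $U_N=V\setminus V_0$, so that $\delta(U_N)=\{e_1,e_r\}$.

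We call $e_2,\dots,e_{r-1}$ *inner* edges. An edge of $G$ is *free* if it is neither an inner edge nor a bridge of $G^\circ$. A pair is *local to $N$* if its terminals lie in two different beads among $V_1,\dots,V_{r-1}$. A pair that is local to no necklace is *global*.

**LEMMA 2.5.** *If $a\ge0$ is supported on free edges of capacity 1, then $G$ has a spanning tree $Z$ with $a(Z)\le\frac56a(E)$.*

PROOF. Each series class of $G^\circ$ has at most two edges with positive $a$. Choose the heaviest edge of each class as its representative, so that the reduction retains at least half of $a(E)$. By Lemma 2.4, a spanning tree of the reduction omits weight at least $a(E)/6$. Add the contracted edges to it. ∎

## 3. ALGORITHM

The routing $F$ sends each local pair along one fixed spanning tree. It sends each global pair along the average of its paths in a distribution of spanning trees. We first examine admission on a single tree, which shows what the distribution must satisfy. We then construct the distribution and treat the two kinds of pairs in turn.

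### 3.1 Starting Point

Let $T$ be a rooted tree, and sample each pair $i$ independently with probability $p_i$. Suppose that each edge has a *type* in $\{0,1,2,\dots\}$. The expected number of sampled paths through an edge is at most $\mu$ if its type is 0, and at most $h$ if its type is $h\ge1$.

Fix an integer $b\ge4$. The *quota* $q(e)$ is 1 for type 0 and $b+6h$ for type $h\ge1$. Given an order on the pairs, a sampled pair is *blocked* if some edge $e$ of its path lies on at least $q(e)$ earlier sampled paths. At most $q(e)$ unblocked pairs use $e$, as one sees by considering the last of them. The *top-down* order sorts the pairs by the depth of the least common ancestor of their terminals, smallest first.

**LEMMA 3.1.** *Let $\gamma=4\mu+2^{-b/2}$.*

*(a) In the top-down order, each pair is blocked with probability at most $\gamma$, given that it is sampled.*

*(b) In any order, the expected number of blocked pairs is at most $\gamma\sum_ip_i$.*

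PROOF. Split $T_i$ at its highest node into two descending paths. On each of them, call the highest edge of each type a *checkpoint* of $i$. Let $X_{i,e}$ count the sampled pairs other than $i$ that use $e$, and put
$$\Phi_i=\sum_{\text{checkpoints }e\text{ of }i}(X_{i,e}+1)\,\mathbf 1[X_{i,e}\ge q(e)].$$
This variable is independent of whether $i$ is sampled.

A checkpoint of type 0 contributes at most $2\mu$ in expectation. By (2), one of type $h\ge1$, whose quota is $q=b+6h\ge10$, contributes at most
$$\sum_{t\ge q}(t+1)2^{-t}=(q+2)2^{1-q}\le2^{-q/2}=2^{-b/2}8^{-h}.$$
There are at most two checkpoints of each type, so $\mathbf E\Phi_i\le\gamma$.

Suppose that $j$ precedes $i$ in the top-down order and both use $e$. Then $T_j$ contains every edge from $e$ up to the highest node of $T_i$. In particular it contains $e^*$, the checkpoint of $i$ that has the same type as $e$ and lies on the same descending path. If $i$ is blocked at $e$, it follows that $X_{i,e^*}\ge q(e^*)$, so $\Phi_i\ge1$. This proves (a).

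For (b), let $j$ be blocked at $e$ in the given order. More than $q(e)$ sampled pairs use $e$. Let $i$ be the last of them in the top-down order. All of them use the checkpoint $e^*$ of $i$, so $j$ is among the $X_{i,e^*}+1$ pairs counted in $\Phi_i$. The number of blocked pairs is thus at most the sum of $\Phi_i$ over sampled $i$. ∎

We will apply this lemma in every tree of a distribution and keep the pairs that are blocked in only an $O(1/\log n)$ fraction of the trees. That requires $b=\Theta(\log\log n)$, and only edges with small fundamental cuts can be given type 0. The load on an edge will be close to its *average* quota. For this to stay below 1, a unit edge must sometimes be absent from the tree, and it must rarely have a large fundamental cut.

### 3.2 Preprocessing the Network

This section proves the following.

**THEOREM 3.2.** *For every $B\ge2$ there are $z=B^{O(1)}$, with $z\ge2$, and $\alpha=B^{O(1)}\sigma$ such that one can compute in polynomial time a distribution on spanning trees $T$ of $G$ satisfying:*

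*(a) $\mathbf E\,c_T(e)\le\alpha\,u(e)$ for every edge $e$;*

*(b) $\Pr[c_T(e)>z]\le u(e)/B$ for every edge $e$;*

*(c) $\Pr[e\in T]\le\frac{11}{12}u(e)$ for every free edge $e$.*

The plan is to delete edges until little length remains on cycles, and only then take a low-stretch tree. Rerouting the deleted edges would be expensive, as graphs of large girth show. However, $c_T$ depends only on cuts. It is therefore enough to reweight the remaining edges so that they dominate $u$. We start by reducing the number of edges, ignoring lengths.

**LEMMA 3.3.** *Let $Q$ be a forest and $g\ge1$ an integer. Let $M$ be a set of at most $m$ edges, each with both ends in one component of $Q$. We can find weights $y\ge0$ on $M$, at most $2\kappa m/g$ of them nonzero, such that $y(M)\le2m$ and $y+9g\chi_Q$ dominates $\chi_M$.*

PROOF. Place a token at each end of each edge of $M$. In a component of $Q$ with fewer than $g$ tokens, they form a single group. In every other component, divide the tokens into groups of size between $g$ and $3g$ that are spanned by edge-disjoint subtrees. To do this, work up from the leaves. At each node, merge its tokens and the bundles passed up by its children one at a time, closing a group whenever it has at least $g$ tokens, and pass up the rest. The bundle left at the root joins the last group closed.

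Regard $M$ as a multigraph on the groups. A group with fewer than $g$ tokens carries only loops, and there are at most $2m/g$ other groups. Apply Theorem 2.2 to these to obtain $y$, with weight zero on loops. The cuts around single groups show that each group meets weight at most $6g$, and that $y(M)\le2m$.

Fix a node set $U$. Call a group *split* if its subtree has nodes both inside and outside $U$, and let $s$ be the number of split groups. Then $|Q\cap\delta(U)|\ge s$. Let $\tilde U$ be the set of groups whose subtrees lie inside $U$. An edge of $M$ with no token in a split group crosses $U$ exactly when it crosses $\tilde U$. Hence
$$|M\cap\delta(U)|\le|\delta(\tilde U)|+3gs\le y(\delta(\tilde U))+3gs\le y(\delta(U))+9gs.\qquad∎$$

Applying this lemma with one fixed spanning tree to each scale of lengths would pay for the tree once per scale. In the next proof the tree changes as we go, and each use of it is charged to a decrease in its length.

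**LEMMA 3.4.** *There is a constant $C$ with the following property. Let $Z$ be a spanning tree of a multigraph with lengths $\ell\ge0$, and let $A$ be a set of edges outside $Z$. We can find $A'\subseteq A$ and weights $v\ge0$ supported on $Z\cup A'$ such that $v$ dominates $\chi_A$ and*
$$\ell(A')\le\ell(A)/48,\qquad\ell\cdot v\le C\,(\ell(Z)+\ell(A)).$$

PROOF. Discard the loops in $A$, which lie in no cut. Fix a constant $g\ge96(1+2\kappa)$ that is a power of two. List $A$ as $a_1,a_2,\dots$ in nonincreasing order of length. For each power of two $m$ with $g\le m\le|A|$, let
$$M_m=\{a_i:m\le i<2m\},\qquad\lambda_m=\ell(a_m).$$
Edges of $M_m$ have length at most $\lambda_m$. Edges $a_i$ with $m/2<i\le m$ have length at least $\lambda_m$, so
$$\sum_m m\lambda_m\le2\ell(A).\tag{3}$$

Start with $A'=\emptyset$ and $v=g\chi_Z$, which dominates the first $g-1$ edges of the list. Process the blocks $M_m$ in decreasing order of $m$. We maintain a tree $W\subseteq Z\cup A'$ that, when block $m$ begins, contains both ends of every $a_i$ with $i<2m$. Initially $W=Z$.

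*Processing a block.* Prune $W$ until each leaf is one of these fewer than $4m$ ends. The ends and the nodes of degree at least 3 divide $W$ into fewer than $8m$ paths, which we call *segments*.

In the graph $W\cup M_m$, repeat the following $m/g$ times, or until it is impossible: among the segments that lie on a cycle, delete a longest one together with its interior nodes. Let $\theta_m$ be the length of the last segment deleted if all $m/g$ deletions took place, and let $\theta_m=0$ otherwise. The deleted segments have total length at least $(m/g)\theta_m$. Every segment that still lies on a cycle has length at most $\theta_m$.

The remaining graph is connected. We can therefore reconnect what is left of $W$ into a tree $W'$ by adding at most $m/g$ edges of $M_m$. Put these edges in $A'$. We have
$$\ell(W')\le\ell(W)-\tfrac mg\theta_m+\tfrac mg\lambda_m.\tag{4}$$

Let $Q$ be the union of the paths in $W'$ that join the two ends of an edge of $M_m$. Each segment in $Q$ lies on a cycle of the remaining graph, so
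$$\ell(Q)\le8m\theta_m+\tfrac mg\lambda_m.$$
Apply Lemma 3.3 to $Q$ and $M_m$. Add $y+9g\chi_Q$ to $v$, add the support of $y$ to $A'$, and continue with $W'$ in place of $W$.

*Accounting.* At the end $v$ dominates $\chi_A$ and is supported on $Z\cup A'$. Block $m$ adds at most $(1+2\kappa)m/g$ of its own edges to $A'$. By (3),
$$\ell(A')\le2(1+2\kappa)\ell(A)/g\le\ell(A)/48.$$
Block $m$ increases $\ell\cdot v$ by at most
$$2m\lambda_m+9g\,\ell(Q)\le11m\lambda_m+72g\,m\theta_m.$$
Pruning never lengthens $W$, so summing (4) gives
$$\sum_m m\theta_m\le g\,\ell(Z)+\sum_m m\lambda_m.$$
Together with (3), this proves the bound on $\ell\cdot v$. ∎

Let $y\ge0$ be a vector whose support is a connected spanning subgraph. Its *core* is the set of edges of that subgraph that are not bridges.

**LEMMA 3.5.** *There is a constant $C'$ such that, for lengths $\ell>0$ and any such $y$, we can find $y'\ge0$ that dominates $y$, has its support inside that of $y$, and satisfies*
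$$\ell(\mathrm{core}(y'))\le\tfrac56\,\ell(\mathrm{core}(y)),\qquad\ell\cdot y'\le C'\,(\ell\cdot y).$$

PROOF. Let $H$ be the support of $y$, and let $L=\ell(\mathrm{core}(y))$. We may assume $L>0$. Put $\tau=12(\ell\cdot y)/L$.

Form a reduction $H^*$, choosing from each series class $N$ an edge $e_N$ of least $y$-value. In $H^*$, give $e_N$ the length $\ell(N)$ of its whole class. The total length of $H^*$ is then $L$, and it has a spanning tree $Z$ of length at most $2L/3$.

By the choice of representatives, those with $y(e_N)>\tau$ have total length at most $(\ell\cdot y)/\tau=L/12$. Let $A$ consist of the representatives outside $Z$ with $y(e_N)\le\tau$. Apply Lemma 3.4 in $H^*$ to obtain $A'$ and $v$. Change $y$ into $y'$ as follows.

- If $e_N\in Z\cup A'$, add $\tau v(e_N)$ to every edge of $N$.
- If $e_N\in A\setminus A'$, *delete* $e_N$ by setting its weight to zero, and add $\tau$ to every other edge of $N$.

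The cost increases by at most $\tau CL+\tau L$, so we may take $C'=13+12C$.

To check domination, let $K$ be a cut of $H$. Take its symmetric difference with each bridge in $K$, and with the cut $\{f,e_N\}$ for each $f\in K$ that is a non-representative member of a class $N$. The result is a cut $K^*$ of $H^*$, and $e_N\in K^*$ exactly when $|K\cap N|$ is odd.

Each deleted edge $e_N\in K$ lowers the weight of $K$ by at most $\tau$. If $|K\cap N|$ is even, another edge of $K\cap N$ has gained $\tau$ and makes up for it. The other deleted edges in $K$ belong to $A\cap K^*$, so there are at most $v(K^*)$ of them. Each class represented in $K^*\cap(Z\cup A')$ has an edge in $K$, and these edges together gain at least $\tau v(K^*)$. Thus $y'(K)\ge y(K)$. In particular the support of $y'$ is connected and spanning.

When $e_N$ is deleted, the rest of its class becomes a set of bridges. The new core therefore has length at most $(\frac23+\frac1{12}+\frac1{48})L\le\frac56L$. ∎

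PROOF OF THEOREM 3.2. Condition (c) is automatic when $u(e)\ge2$. The remaining conditions are at most $3|E|$ linear inequalities in the probabilities of the trees. By Farkas' lemma it suffices to do the following. Given $a_1,a_2,a_3\ge0$ on $E$, with $a_3$ supported on free edges of capacity 1, find one spanning tree $T$ with
$$a_1\cdot c_T\le\alpha\,(a_1\cdot u),\qquad a_2(\{e:c_T(e)>z\})\le\frac{a_2\cdot u}{B},\qquad a_3(T)\le\tfrac{11}{12}(a_3\cdot u).\tag{5}$$
A polynomial-time procedure for (5) is a separation oracle for the infeasible Farkas dual. The ellipsoid method then produces polynomially many trees over which the original system can be solved.

Scale each nonzero $a_j$ so that $a_j\cdot u=1$. (A zero $a_j$ imposes no condition.) Put
$$\ell(e)=a_1(e)+a_2(e)+a_3(e)+1/u(E).$$
Then $\ell>0$ and $\ell(E)\le\ell\cdot u\le4$.

Take $Z$ from Lemma 2.5 for $a_3$, and let $A$ be the set of edges of capacity 1 outside $Z$. Obtain $A'$ and $v$ from Lemma 3.4, and put $y_0=u-\chi_A+v$. This vector dominates $u$, and $\ell\cdot y_0\le4+4C$. Its support has $a_3$-weight at most
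$$a_3(Z)+\ell(A')\le\tfrac56+\tfrac4{48}=\tfrac{11}{12}.$$

Now apply Lemma 3.5 repeatedly, $\lceil\log_{6/5}(8B)\rceil$ times. We obtain $y$ that dominates $u$, has its support inside that of $y_0$, and satisfies
$$\ell(\mathrm{core}(y))\le\frac1{2B},\qquad\ell\cdot y\le\Lambda,$$
where $\Lambda=B^{O(1)}\ge1$ depends only on $B$. Set $z=2B\Lambda$ and $\alpha=\sigma\Lambda$. Let $T$ be the tree given by Theorem 2.1 on the support of $y$. The third inequality of (5) holds because $T$ lies in the support of $y_0$.

For $e\in T$, let $K_e$ be its fundamental cut. Domination gives $c_T(e)\le y(K_e)$. An edge $ab$ lies in $K_e$ exactly when $e$ is on the path from $a$ to $b$ in $T$. Therefore
$$\ell\cdot c_T\le\sum_{e\in T}\ell(e)\,y(K_e)=\sum_{ab}y(ab)\,\mathrm{dist}_T(a,b)\le\sigma\Lambda,$$
which gives the first inequality.

If $e\in T$ is outside the core, it is the only edge of the support in $K_e$, and so $c_T(e)\le y(e)$. Hence an edge with $c_T(e)>z$ either lies in the core or has $y(e)>z$. Such edges have total length at most $1/(2B)+\Lambda/z=1/B$. This gives the second inequality. ∎

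### 3.3 No Congestion Routings for Local Pairs

A spanning tree omits at most one edge of a necklace, so Theorem 3.2(c) cannot be extended to all inner edges. This is the difficulty seen on the cycle. We avoid it by giving the local pairs a tree of their own.

**LEMMA 3.6.** *One can compute from $G$ a spanning tree $T^0$ such that, for every feasible $x$, the local pairs whose paths use any one edge of $T^0$ have total $x$-value at most $6(\log n+1)$.*

PROOF. A bridge of $G^\circ$ lies in every spanning tree and carries $x$-value at most 1. Contract these bridges. This preserves the necklaces and the local pairs, so we may work in a bridgeless graph.

Each bead now induces a bridgeless graph. Indeed, suppose that $f$ were a bridge of a bead. If the two necklace edges at the bead attach on the same side of $f$, then $f$ is a bridge of the whole graph. Otherwise $f$ is in series with them. Both are impossible.

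Let $N$ and $N'$ be distinct necklaces. An edge of $N'$ lies on a cycle inside a bead $D$ of $N$, so all of $N'$ lies inside $D$. Likewise $N$ lies inside a bead $D'$ of $N'$. The edges of $N$ and its beads other than $D$ form a connected subgraph that avoids $N'$. Hence $D\cup D'=V$.

If the root lies in both $D$ and $D'$, then $U_N$ and $U_{N'}$ are disjoint. If it lies only in $D'$, then $U_{N'}\subseteq D\subsetneq U_N$. The remaining case is symmetric. Thus the sets $U_N$ form a laminar family, which arranges the necklaces in a forest. The descendants of $N$ are exactly the necklaces that lie inside its beads $V_1,\dots,V_{r-1}$.

Call a child $N'$ of $N$ *heavy* if $|U_{N'}|>|U_N|/2$. Delete the edge $e_1$ of every heavy necklace. Each $U_N$ still induces a connected graph, by induction from the leaves. The edge deleted for its one possible heavy child lies on a cycle inside a bead, so removing that edge keeps $U_N$ connected. Every other deleted edge inside $U_N$ lies inside $U_{N'}$ for some child $N'$, and that set stays connected. For the same reason the whole graph stays connected.

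Working upward through the forest, choose from the remaining edges a spanning tree $T^0$ that is connected on every $U_N$. The path of a pair local to $N$ then stays inside $U_N$.

Fix $e\in T^0$, and let $U_{N_1}\supset\dots\supset U_{N_t}$ be all the sets of the family that contain both its ends. Consider a pair that uses $e$ and is local to $N_a$. Charge it to the largest index $c\ge a$ for which $U_{N_c}$ contains one of its terminals.

If $c<t$, then $N_{c+1}$ is not heavy. Otherwise $U_{N_{c+1}}$ would contain no terminal of the pair and be left by only one edge of $T^0$, so the path could not enter it. It follows that at most $\log n+1$ indices are charged.

Fix such an index $c$. A pair charged to it with $a<c$ is separated by $U_{N_c}$, since that set lies within one bead of $N_a$. By (1), these pairs have $x$-value at most 2. For the pairs with $a=c$, let $V_j$ be a bead of $N_c$ containing an end of $e$. Their terminals lie in beads $V_{j'}$ and $V_{j''}$ with $1\le j'\le j\le j''$ and $j'<j''$. Each is therefore separated by $V_1\cup\dots\cup V_{j-1}$ or by $V_1\cup\dots\cup V_j$. These pairs have $x$-value at most 4. ∎

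Now fix any $p\le1/(100(\log n+1))$. To admit local pairs, sample each with probability $px_i$, give every edge of $T^0$ type 0, and keep the pairs that are unblocked in the top-down order. Their paths are edge-disjoint, so they are admissible. Lemma 3.1 applies with $\mu=0.06$ and $b=4$, so $\gamma\le1/2$. Each local pair is thus accepted with probability at least $px_i/2$.

### 3.4 No Congestion Routings for Global Pairs

Set
$$\epsilon=\frac1{100},\qquad\eta=\frac{\epsilon}{\log(8n^2)},\qquad\zeta=\epsilon\eta,\qquad b=\Big\lceil2\log\frac8\zeta\Big\rceil,\qquad B=\frac{b+6}\epsilon.$$
Take the distribution of Theorem 3.2 for this $B$, and put
$$p=\min\Big\{\frac{\epsilon}{6\alpha},\ \frac{\zeta}{32z}\Big\}.$$
Since $B=O(\log\log n)$, we have $1/p\le\log n\,(\log\log n)^{O(1)}$. This $p$ also meets the requirement of Section 3.3.

A global pair is routed on the average of its tree paths, so $f_i(e)=\Pr_T[e\in T_i]$. Together with $T^0$, this defines $F$ from $G$ alone. Global pairs are admitted as follows.

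(a) Form a sample $R$ by taking each global pair $i$ independently with probability $px_i$.

(b) Say that $R$ *overflows* if, for some edge $e$,
$$\sum_{i\in R:\ f_i(e)\le\eta}f_i(e)>2\epsilon\,u(e).$$
In that case accept nothing.

(c) In each tree $T$ of the distribution, give $e\in T$ type 0 if $c_T(e)\le z$, and type $\lceil p\,c_T(e)\rceil$ otherwise. Use the top-down order of $T$. For $i\in R$, let $\beta_i=\Pr_T[i\text{ is blocked in }T]$.

(d) Accept $S=\{i\in R:\beta_i\le\zeta\}$.

The types meet the conditions of Section 3.1 with $\mu=pz$, so in every tree
$$\gamma=4pz+2^{-b/2}\le\zeta/4.\tag{6}$$
The distribution has polynomial support, so $\beta_i$ can be computed exactly. An accepted pair uses its whole fixed flow, including the trees in which it is blocked.

**LEMMA 3.7.** *Given that $i\in R$, the sample overflows with probability at most $1/8$, and $\beta_i>\zeta$ with probability at most $1/4$.*

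PROOF. The expected load of $R$ on $e$ is at most $p\,\mathbf Ec_T(e)\le\epsilon u(e)/6$. Pair $i$ contributes at most $\eta\le\epsilon u(e)$ to the sum in step (b). By (2), the other pairs contribute $\epsilon u(e)$ or more with probability at most $2^{-\epsilon/\eta}=1/(8n^2)$. A union bound over the edges proves the first claim.

By Lemma 3.1(a) and (6), $\mathbf E[\beta_i\mid i\in R]\le\zeta/4$. Markov's inequality proves the second. ∎

**LEMMA 3.8.** *If $R$ does not overflow, then $S$ is admissible. This holds whichever order is used in each tree.*

PROOF. There are three kinds of edges.

*Free edges.* Let $\hat f_i(e)$ be the probability over $T$ that $e\in T_i$ and $i$ is unblocked in $T$. In each tree the unblocked pairs respect the quota of $e$. By Theorem 3.2,
$$\sum_{i\in S}\hat f_i(e)\le\Pr[e\in T]+(b+6)\Pr[c_T(e)>z]+6p\,\mathbf Ec_T(e)\le\big(\tfrac{11}{12}+2\epsilon\big)u(e).$$
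If $i\in S$ and $f_i(e)>\eta$, then $\hat f_i(e)\ge f_i(e)-\zeta\ge(1-\epsilon)f_i(e)$. The other pairs of $S$ contribute at most $2\epsilon u(e)$, since $R$ does not overflow. The load on $e$ is therefore at most
$$\Big(\frac{11/12+2\epsilon}{1-\epsilon}+2\epsilon\Big)u(e)<0.97\,u(e).$$

*Bridges of $G^\circ$.* Such an edge has type 0 in every tree, and it is used only by the pairs that it separates. If it separated two pairs $i,i'\in S$, one of them would be blocked in each tree. This would give $\beta_i+\beta_{i'}\ge1>2\zeta$. So the load is at most 1.

*Inner edges.* Let $e_j$ be an inner edge of a necklace $N$. The edges $e_1$ and $e_r$ are free and have capacity 1. With probability at least $1/12$, the tree omits $e_1$. In that event $e_r$ has fundamental cut $\{e_1,e_r\}$, has type 0, and is used by every pair separated by $U_N$. Two such pairs $i,i'\in S$ would have $\beta_i+\beta_{i'}\ge1/12>2\zeta$. Hence $U_N$ separates at most one pair of $S$.

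Split $U_N$ into $U'=V_1\cup\dots\cup V_{j-1}$ and $U''=V_j\cup\dots\cup V_{r-1}$. No global pair has one terminal in each. A global pair separated by one of these two sets is therefore separated by $U_N$, and not by the other set. It follows that one of $U'$ and $U''$ separates no pair of $S$.

Suppose it is $U'$. Since $\delta(U')=\{e_1,e_j\}$, each flow path of a pair in $S$ uses both of these edges or neither. The load on $e_j$ thus equals the load on the free edge $e_1$, which is below 1. For $U''$, use $e_r$ instead. ∎

PROOF OF THEOREM 1.1. Toss a fair coin to decide whether to serve the local pairs or the global pairs, and run the corresponding procedure. The output is admissible by Section 3.3 or Lemma 3.8. By Section 3.3 or Lemma 3.7, a pair of the chosen kind is accepted with probability at least $px_i/2$. The theorem holds with $\rho=4/p$. ∎

### 3.5 Multicommodity Demand Flows

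PROOF OF THEOREM 1.2. Scale so that $u_{\min}=1$, round the capacities down, and construct $F$ for the rounded graph. The rounding loses at most a factor 2 in OPT. Let $x$ be an optimal fractional solution for the rounded capacities. The vector $(d_ix_i)$ is then feasible for unit demands. As in [13], we group the demands by size. Put $J=\lceil\log\log(8n^2)\rceil+1$.

For $0\le j<J$, class $j$ consists of the pairs with $2^{-j-1}<d_i\le2^{-j}$. Apply Theorem 1.1 to $(d_ix_i)$ on this class $2^j$ times independently, and take the union of the outputs. Each output loads $e$ by at most $2^{-j}u(e)$, so the union is admissible. It contains $i$ with probability at least $1-\exp(-x_i/(2\rho))\ge x_i/(4\rho)$.

The last class consists of the pairs with $d_i\le2^{-J}$. Taking expectations in Theorem 1.1 gives $\sum_id_ix_if_i(e)\le\rho u(e)$. Sample each pair of the class with probability $x_i/(12\rho)$. Return the sample if it is admissible, and the empty set otherwise.

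Given that $i$ is sampled, (2) shows that the other pairs put $u(e)/2$ or more on $e$ with probability at most $2^{-2^{J-1}}\le1/(8n^2)$. Pair $i$ itself adds at most $1/2$. So $i$ is returned with probability $\Omega(x_i/\rho)$.

Choosing one of the $J+1$ classes uniformly at random proves the theorem. ∎

## 4. ONLINE ALGORITHM

We now prove Theorem 1.3. The algorithm computes a feasible vector $x$ online, using the exponential lengths of [5], and rounds it as it goes. The paths found in computing $x$ serve only to set the sampling probabilities.

Put $L=\lceil\log(n+1)\rceil+1$. Let $n_e$ be the number of paths recorded so far through $e$, and give $e$ the length $\ell(e)=(2^{n_e/u(e)}-1)/n$. When pair $i$ arrives, repeat the following $L$ times: if there is a simple path from $s_i$ to $t_i$ of length less than 1, record it and update the lengths. Let $x_i$ be the number of paths recorded for $i$, divided by $L$.

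**LEMMA 4.1.** *The vector $x$ is feasible, and $\sum_ix_i\ge\mathrm{OPT}/(2L+1)$.*

PROOF. An edge is used only while $n_e<u(e)\log(n+1)$. Hence $n_e\le Lu(e)$ throughout, and $x$ is feasible.

Recording a path $P$ increases $\ell\cdot u$ by
$$\sum_{e\in P}u(e)\big(2^{1/u(e)}-1\big)\big(\ell(e)+\tfrac1n\big)\le\sum_{e\in P}\big(\ell(e)+\tfrac1n\big)\le2.$$
At the end, therefore, $\ell\cdot u\le2L\sum_ix_i$. Every pair with $x_i<1$ is then at distance at least 1, so an optimal fractional solution sends at most $\ell\cdot u$ in total for these pairs. It sends at most $\sum_ix_i$ for the pairs with $x_i=1$. ∎

Before the first arrival, construct $F$ and toss a fair coin to choose between local and global pairs. In every tree, order the pairs by arrival. Pair $i$ is handled as follows.

(a) Compute $x_i$. If the pair is of the chosen kind, add it to $R$ with probability $px_i$. Reject it if it is not added.

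(b) If it is local, accept it when it is unblocked in $T^0$.

(c) If it is global, accept it when $\beta_i\le\zeta$ and the current sample, including $i$, does not overflow.

These tests involve only pairs that have already arrived.

PROOF OF THEOREM 1.3. Accepted local pairs have edge-disjoint paths. For global pairs, apply Lemma 3.8 to the longest prefix of the sample that does not overflow. In both cases no capacity is ever exceeded.

The vector $x$ is determined by the request sequence, so the pairs are sampled independently. Condition on the initial coin, and let $R$ be the final sample. In the local case, Lemma 3.1(b) shows that at most $\mathbf E|R|/2$ sampled pairs are rejected in expectation.

In the global case, Lemma 3.1(b) and (6) give $\mathbf E\sum_{i\in R}\beta_i\le(\zeta/4)\mathbf E|R|$. Thus at most $\mathbf E|R|/4$ pairs fail the test on $\beta_i$ in expectation. If a prefix of $R$ overflows, then so does $R$. By the first claim of Lemma 3.7, at most $\mathbf E|R|/8$ pairs are lost to overflow in expectation.

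In either case the expected number accepted is at least $\mathbf E|R|/2$. Averaging over the coin and using Lemma 4.1, it is at least
$$\frac p4\sum_ix_i\ge\frac{\mathrm{OPT}}{\rho\,(2L+1)}.\qquad∎$$
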